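# On the number of sweeps needed to solve an N-person linear-quadratic differential game

Claude

*Autonomous unpublished manuscript*

We consider methods which compute the open-loop Nash equilibrium of a linear-quadratic game by integrating the state and co-state equations (a sweep) and, possibly, the equations adjoint to them. The costs are strongly convex in the players' own controls, the condition number is at most κ, where κ ≥ 4, and the dimension is unrestricted. The best worst-case rate of convergence of such methods, randomized ones included, is found up to an absolute constant factor. In particular, giving up the adjoint equations raises the number of integrations from order κ log(1/ε) to order Nκ log(1/ε).

## 1. Introduction

Let $N\ge2$ players steer the system

$$\dot x=f(x,u_1,\dots,u_N,t),\qquad x(0)=x_0, \tag{1}$$

and let player $i$, who selects $u_i$, pay

$$J_i=\int_0^1L_i(x,u_1,\dots,u_N,t)\,dt+K_i(x(1)). \tag{2}$$

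Controls $u^*=(u_1^*,\dots,u_N^*)$ form an open-loop Nash equilibrium if no player gains by changing his control alone. The necessary conditions for this [15] are tested by a *sweep*: one integrates (1) forward and the $N$ co-state equations backward.

The procedure of Holt and Mukundan [9] uses sweeps only. Tołwiński [16] showed that it can cycle on a two-person linear-quadratic game. He safeguarded it by steepest descent on the squared residual of the necessary conditions, an idea which also appears in recent work on static games [2]. The gradient of the residual requires a second system of differential equations, numbered (39)–(40) in [16]. We call the solution of this system an *adjoint integration*. The algorithm of [16] resorts to it only when a Holt-Mukundan step fails. One may ask whether a better use of the sweeps would make the adjoint integrations rare or unnecessary. We determine how far this is possible.

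For a linear-quadratic game the necessary conditions form a linear equation with a non-symmetric operator $A$. Let $\kappa$ bound its condition number. If products with $A$ and $A^*$ are available, relative accuracy $\varepsilon$ costs $\Theta(\kappa\log(1/\varepsilon))$ of them. For deterministic methods this is classical, see Nemirovsky [12]. For randomized methods it was proved by Dereziński, Epperly and Meyer [6]. Ibrahim et al. [10] obtained lower bounds in terms of condition numbers for restricted classes of methods for games. If only products with $A$ are available, the cost is proportional to the dimension [6]; see also [4, 8].

Sweeps fit neither model. A sweep yields the derivatives of every cost with respect to every control, and we shall see that $N$ sweeps give one product with $A^*$. The lower bounds for sums of $N$ functions [18] do not apply either, since there a query reveals only one of the functions. We know of no earlier lower bound which grows with $N$ when each query reveals the gradients of all $N$ costs.

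Our answer involves a bound $\gamma$ on the second derivative of a player's cost with respect to the controls of his rivals. Normalize $\|A^{-1}\|\le1$, $\|A\|\le\kappa$, and put $\sigma^2=\kappa^2+N\gamma^2$. Suppose that $\kappa\ge4$ and that each cost is strongly convex in its player's control. We prove that the best randomized method without adjoint integrations needs, in the worst case over all dimensions,

$$\Theta\Big(\min\{\sigma^2,\ \sigma\sqrt N,\ \kappa N\}\,\log\frac1\varepsilon\Big) \tag{3}$$

sweeps to reduce the root mean square error by a factor $\varepsilon\le1/2$. The constants are absolute. We also find the rate when some adjoint integrations are allowed. For unrestricted $\gamma$ our upper and lower bounds on the rate differ only by the factor $1+1/N$.

The algorithms of Section 3 adapt known techniques. The main contribution is the lower bounds of Section 4.

## 2. Necessary conditions and their evaluation

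Throughout, $f$ is affine in $(x,u)$, and $L_i$, $K_i$ are quadratic, with coefficients continuous in $t$. The controls range over the whole space $U$ of square integrable functions. Let $P_i$ be the orthogonal projection on the controls of player $i$, and let $Q_i$ be the Hessian of $J_i$ on $U$. The necessary conditions read $F(u)=0$, where

$$F(u)=\sum_iP_i\nabla J_i(u)=Au+F(0),\qquad A=\sum_iP_iQ_i,\qquad A^*=\sum_iQ_iP_i. \tag{4}$$

**(A) The sweep**

Put $H_i=L_i+p_i'f$, the prime denoting transposition. A sweep at $u\in U$ solves (1) and

$$\dot p_i'=-\partial H_i/\partial x,\qquad p_i(1)=\nabla K_i(x(1)),\qquad i=1,\dots,N.$$

It returns $x$, all $p_i$, all values $J_i(u)$ and all gradients $\nabla J_i(u)=(\partial H_i/\partial u)'$.

**(B) The adjoint integration**

For $w\in U$ put $H=\sum_i(\partial H_i/\partial u_i)w_i+\eta'f-\sum_i(\partial H_i/\partial x)\delta_i$. An adjoint integration at $w$ solves

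$$\dot\delta_i=f_x\delta_i-f_{u_i}w_i,\quad\delta_i(0)=0;\qquad \dot\eta'=-\partial H/\partial x,\quad\eta(1)=-\sum_iK_{ixx}\delta_i(1).$$

It returns all $\delta_i$, $\eta$ and $A^*w=(\partial H/\partial u)'$. For $w=F(u)$ these are the equations (39)–(40) of [16], and $A^*w$ is the gradient of the residual functional $J(u)=\frac12\|F(u)\|^2$.

Each of the two operations integrates $N+1$ systems of the size of (1).

A *method* receives an initial control $u^0$, performs operations (A) and (B) at arguments of its choice, and returns a control $\hat u$. Between operations it may make arbitrary measurable computations and use random numbers. It may know $x_0$, $f$, the $L_i$ and the constants $\kappa,\gamma$ below, but it learns about the $K_i$ only through the operations. Without control constraints, the algorithms of [9, 16] are methods in this sense.

We use the following hypotheses.

(H1) $P_iQ_iP_i\ge\mu P_i$ for all $i$ and some $\mu>0$.

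(H2) $A$ is invertible, $\|A^{-1}\|\le1$ and $\|A\|\le\kappa$.

(H3) $\|(I-P_i)Q_i(I-P_i)\|\le\gamma$ for all $i$.

By (H1) and (H2), the zero $u^*$ of $F$ is the unique equilibrium. The value $\gamma=\infty$ means that (H3) is dropped.

Fix $N,\kappa,\gamma$. Let $e(m,g)$ be the infimum of the numbers $c$ for which some method, using at most $m$ sweeps and $g$ adjoint integrations, guarantees

$$\mathbb E\|\hat u-u^*\|^2\le c\,\|u^0-u^*\|^2$$

for every $u^0$ and every game satisfying (H1)–(H3), of any dimension. A method can be restarted from its own output, so

$$e(rm,rg)\le e(m,g)^r,\qquad r=1,2,\dots \tag{5}$$

We always take $m\ge1$ and $0\le g\le m$, and write

$$\rho=\frac{\kappa-1}{\kappa+1},\qquad \sigma^2=\kappa^2+N\gamma^2,\qquad h=g+\frac mN,\qquad \Phi=\frac h\kappa+\frac m{\sigma^2}+\frac{\sqrt{mh}}\sigma. \tag{6}$$

From now on $c$, $C$ and the constants in $O(\cdot)$ are positive and absolute.

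## 3. Numerical algorithms

After a sweep at $u^0$, a sweep at $u^0+w$ gives all the vectors $Q_iw$, and hence $Aw$. By (4), sweeps at the $N$ points $u^0+P_iw$ give $A^*w$. Thus an *exact product* $A^*w$ costs either one adjoint integration or $N$ sweeps.

A single sweep gives an estimate of this product by simultaneous perturbation (cf. [11, 14]). Take independent uniform random signs $\xi_i$ and put

$$\hat Aw=\sum_i\xi_iQ_i\Big(\sum_j\xi_jP_jw\Big).$$

Then $\mathbb E\hat Aw=A^*w$. The products $\xi_i\xi_j$, $i<j$, are orthonormal, and therefore

$$\mathbb E\|\hat Aw-A^*w\|^2\le2\sum_{i\ne j}\|Q_iP_jw\|^2\le2\sum_{i\ne j}\big(\|P_iAP_jw\|^2+\gamma^2\|P_jw\|^2\big)\le2\sigma^2\|w\|^2. \tag{7}$$

To combine exact and estimated products, define on pairs $z=(u,v)\in U\times U$ the map

$$\Psi(z)=\big(u-u^0+A^*v,\ v-F(u)\big).$$

Its linear part $\Gamma$ satisfies $\langle\Gamma z,z\rangle=\|z\|^2$ and $\|\Gamma\|^2\le1+\kappa^2$. Replacing $A^*$ by $\hat A$ gives an unbiased estimate $\hat\Gamma z$, which costs two sweeps. By (7), $\mathbb E\|\hat\Gamma z\|^2\le4\sigma^2\|z\|^2$. We apply to $\Psi$ the variance-reduced extragradient iteration of Alacaoglu and Malitsky [1].

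**Algorithm**

Step 1. Select $0<q\le1/2$. Put $s=\sqrt q/(3\sigma)$, $r=\min\{q/4,s/2\}$ and $l=\lceil4/r\rceil$.

Step 2. Set $z=w=(u^0,0)$ and compute $\Psi(w)$ by one sweep.

Step 3. Set $\bar z=(1-q)z+qw$ and $\tilde z=\bar z-s\Psi(w)$.

Step 4. Using new random signs, replace $z$ by $\tilde z-s\hat\Gamma(\tilde z-w)$.

Step 5. With probability $q$, replace $w$ by $z$ and compute $\Psi(w)$ by one sweep and one exact product. If this would bring the number of replacements above $8ql$, stop instead and return $u^0$.

Step 6. If Steps 3–5 have been executed $l$ times, return the first component of $w$. Otherwise go to Step 3.

**THEOREM 1.** Let $N\ge2$ and $\kappa>1$. For every $\gamma\le\infty$ a deterministic method gives

$$e(m,g)\le4\rho^{2\lfloor Nh/(N+1)\rfloor}. \tag{8}$$

For $\gamma<\infty$ one has also

$$e(m,g)\le2\exp(-c\Phi). \tag{9}$$

**Proof.** The spectrum of $A^*A$ lies in $[1,\kappa^2]$. Hence $k$ steps of the Chebyshev iteration [7] for minimizing $J$ multiply the norm of the error by at most $2\rho^k$. Each step needs one gradient of $J$, that is, one sweep and one exact product. Take $k=\lfloor Nh/(N+1)\rfloor\ge g$. Then $g$ adjoint integrations and $k+N(k-g)\le m$ sweeps suffice. This proves (8).

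Let $\Phi_0$ be the largest of the three terms of $\Phi$. We construct a procedure which multiplies the mean square error by at most $3/4$, using at most $Cm/\Phi_0$ sweeps and $Ch/\Phi_0$ exact products. Repeating it $\lfloor\Phi_0/(2C)\rfloor$ times takes at most $m/2$ sweeps and $h/2$ exact products. Once the adjoint integrations are used up, at most $m/(2N)$ of these products remain, and they cost at most $m/2$ sweeps. So (9) will follow.

*Case $\Phi_0=h/\kappa$.* Take $\lceil\kappa\rceil$ Chebyshev steps. Since $h\le3m/2$, the cost is as required.

*Case $\Phi_0=m/\sigma^2$.* Use the step $u^+=u-\hat AF(u)/(3\sigma^2)$. By (7), $\mathbb E\|\hat Aw\|^2\le3\sigma^2\|w\|^2$, so

$$\mathbb E\|u^+-u^*\|^2\le\|u-u^*\|^2-\frac{\|F(u)\|^2}{3\sigma^2}\le\Big(1-\frac1{3\sigma^2}\Big)\|u-u^*\|^2.$$

Thus $\lceil\sigma^2\rceil$ steps suffice, with no exact products.

*Case $\Phi_0=\sqrt{mh}/\sigma$.* Use the Algorithm with $q=h/(3m)$. The inequality $\Phi_0\ge m/\sigma^2$ means $3q\sigma^2\ge1$. Hence $l=O(\sigma/\sqrt q)=O(m/\Phi_0)$ and $8ql=O(h/\Phi_0)$, as required.

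It remains to estimate the error. Put $d=\|u^0-u^*\|$. The zero $z^\circ=(u^\circ,v^\circ)$ of $\Psi$ satisfies

$$u^\circ-u^*=(I+A^*A)^{-1}(u^0-u^*),\qquad v^\circ=A(u^\circ-u^*).$$

Consequently $\|u^\circ-u^*\|\le d/2$ and $\|(u^0,0)-z^\circ\|\le d$.

Move the origin to $z^\circ$ and disregard, for the moment, the stop in Step 5. The new iterate is $z^+=\bar z-s\psi$, where $\psi=\Psi(w)+\hat\Gamma(\tilde z-w)$ has conditional mean $\Gamma\tilde z$. We have the identity

$$\|z^+\|^2=\big(\|\bar z\|^2-\|\tilde z-\bar z\|^2\big)-2s\langle\psi,\tilde z\rangle+\|z^+-\tilde z\|^2.$$

The expression in parentheses is affine in $\bar z$, and the last term has mean at most $(q/2)\|\tilde z-w\|^2$. Therefore

$$\mathbb E\|z^+\|^2\le(1-q)\|z\|^2+q\|w\|^2-\mathcal D,$$

where

$$\mathcal D=(1-q)\|\tilde z-z\|^2+\tfrac q2\|\tilde z-w\|^2+2s\|\tilde z\|^2.$$

For $\mathcal L=(1-q)\|z\|^2+\|w\|^2$ this gives $\mathbb E\mathcal L^+\le\mathcal L-\mathcal D$. Moreover,

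$$\mathcal L\le2(1-q)\|\tilde z-z\|^2+2\|\tilde z-w\|^2+4\|\tilde z\|^2\le\mathcal D/r.$$

After $l$ iterations we obtain $\mathbb E\|w-z^\circ\|^2\le2\exp(-4)d^2\le d^2/16$. The first component of $w$ therefore has mean square distance at most $(1/4+1/2)^2d^2$ from $u^*$. By Markov's inequality the stop in Step 5 has probability at most $1/8$, so it adds at most $d^2/8$. Since $9/16+1/8<3/4$, the proof is complete. ∎

## 4. Lower bounds

Our games have the same form as Example 2 of [16]. Let $\mathcal H$ be a Euclidean space, divided among the players by orthogonal projections $P_i$. Given quadratic functions $\varphi_i$ on $\mathcal H$, put

$$\dot x=u,\quad x(0)=0,\qquad J_i=\frac12\int_0^1|u_i|^2dt+\varphi_i(x(1))-\frac12|P_ix(1)|^2. \tag{10}$$

Let $\bar Q_i$ be the Hessian of $\varphi_i$, let $\bar A=\sum_iP_i\bar Q_i$, and write $\bar u=\int_0^1u\,dt$. Then

$$Q_iu=P_i(u-\bar u)+\bar Q_i\bar u,\qquad Au=(u-\bar u)+\bar A\bar u.$$

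So (10) satisfies (H1)–(H3), with $\mu\le1$, whenever the static game with costs $\varphi_i$ does. Its equilibrium is the constant control equal to the static equilibrium $v^*$.

In this game

$$p_i\equiv\nabla\varphi_i(\bar u)-P_i\bar u,\qquad \delta_i(t)=-\int_0^tP_iw,\qquad \eta\equiv\bar A^*\bar w-\bar w.$$

A sweep therefore reveals nothing beyond the values and gradients of the $\varphi_i$ at $\bar u$. An adjoint integration reveals nothing beyond $\bar A^*\bar w$.

We now choose the $\varphi_i$. Put $k=m+g$. Let $\mathcal X$ have an orthonormal basis consisting of all words of length at most $k$ in the letters $1,\dots,N$, and let $\Omega$ be the empty word. The operator $S_j$ prefixes the letter $j$ to a word and annihilates words of length $k$. These are truncated creation operators of the full Fock space [17]. They are contractions with mutually orthogonal ranges, $S_j^*\Omega=0$, and $S_j^*S_j$ is the identity on words shorter than $k$.

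For $y=(y_1,\dots,y_N)\in\mathcal X^N$ and parameters $\alpha>\beta>0$, $\theta\ge0$, define

$$G_iy=\beta S_iy_i+\theta\sum_{j\ne i}S_jy_j,\qquad B_i=\alpha I+\beta S_i^*,\qquad\lambda=\alpha/\beta.$$

The singular values of $B_i$ lie in $[\alpha-\beta,\alpha+\beta]$, and $B_i\Omega=\alpha\Omega$.

Take $M>k$. A vector $v\in\mathcal H$ consists of *blocks* $v_{i,l}\in\mathcal X$, where $1\le i\le N$ and $0\le l\le M$. Block $(i,l)$ belongs to player $i$ if $l$ is even, and to player $i+1\pmod N$ if $l$ is odd. Write $y_i=v_{i,0}$ and $z_i=v_{i,M}$, and put

$$\varphi_i(v)=\frac\mu2|P_iv|^2+\omega{\sum}'\langle v_{j,l},v_{j,l-1}\rangle+\langle z_i,\alpha y_i+G_iy\rangle+\frac\nu2\big(|y_i|^2+|z_i|^2\big)-\alpha\langle\Omega,y_i\rangle. \tag{11}$$

The sum $\sum'$ runs over the blocks $(j,l)$ with $l\ge1$ which belong to player $i$.

The idea is as follows. A method has in effect to solve the $N$ equations $B_iz_i=\alpha\Omega$, which are of the bidiagonal type used in [10]. For this it needs the products $B_i^*y_i$. A sweep supplies each of them only with the admixture $\theta\sum_{j\ne i}S_jy_j$, so work on one equation disturbs the others. The intermediate blocks make $\bar A$ invertible, and there are too many of them to carry information from $y_i$ to $z_i$ in $k$ operations.

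**Example 1**

Let $M$ be odd, and let

$$0<\mu\le1,\qquad\nu=0,\qquad\omega=\alpha,\qquad\theta\le\gamma,\qquad\alpha-\beta=1+\mu,\qquad\alpha+\beta+\mu\le\kappa.$$

Then $z_i$ does not belong to player $i$, and $P_i\bar Q_iP_i=\mu P_i$. The vector $(\bar A-\mu I)v$ has the blocks $B_iz_i$ for $l=0$ and $\omega v_{i,l-1}$ for $l\ge1$. Hence the singular values of $\bar A-\mu I$ lie in $[\alpha-\beta,\alpha+\beta]$, which gives (H2). The part of $\varphi_i$ containing no variable of player $i$ is $\theta\langle z_i,\sum_{j\ne i}S_jy_j\rangle$. Its Hessian has norm at most $\theta$, which gives (H3).

**Example 2**

Let $\kappa\ge100$, let $M$ be even, and let

$$\mu=1,\qquad\nu=\omega=\kappa/5,\qquad\theta=\omega/\sqrt N,\qquad\alpha=\beta+12,\qquad1/2\le\beta\le\kappa/25.$$

Now $z_i$ belongs to player $i$. Every term of $\varphi_i$ contains a variable of that player, so (H3) holds with $\gamma=0$. Since $\|B_i\|\le\alpha+\beta\le\omega=\nu$, (H1) holds with $\mu=1$.

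The blocks of $r=(\bar A-I)v$ are

$$r_{i,0}=\omega y_i+B_iz_i,\qquad r_{i,l}=\omega v_{i,l-1}\quad(0<l<M),\qquad r_{i,M}=\omega v_{i,M-1}+\omega z_i+\alpha y_i+G_iy.$$

The map $y\mapsto(\alpha y_i+G_iy)_i$ has norm at most $\alpha+\beta+\theta\sqrt N\le2\omega$. Thus $|r|\le4\omega|v|$ and $\|\bar A\|\le\kappa$.

Conversely, the blocks of $v$ with $l\le M-2$ have joint norm at most $|r|/\omega\le|r|/12$. The first equation then gives $|z|\le2|r|/12$. The last bounds the joint norm of the blocks with $l=M-1$ by $5|r|/12$. So $|v|\le\sqrt{30}\,|r|/12\le|r|/2$, and $|\bar Av|\ge|v|$. This proves (H2).

In both examples $|v^*|\le\alpha\sqrt N$ by (H2). The equilibrium conditions give

$$y_i^*=(-\mu/\omega)^{M-1}v^*_{i,M-1},\qquad B_iz_i^*=\alpha\Omega-(\mu+\nu)y_i^*.$$

As $\mu<\omega$, it follows that

$$z_i^*\to\Omega\qquad\text{when }M\to\infty. \tag{12}$$

We first reduce arbitrary methods to methods which stay in the span of what they have seen. Call a subspace of $\mathcal H$ *split* if it is the direct sum of its projections on the blocks. Let $W^0$ be spanned by the $N$ copies of $\Omega$ in the blocks $(i,0)$.

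Consider vectors $v^1,\dots,v^k$, of which $m$ are marked as sweeps and $g$ as adjoint integrations. Let $W^t$ be the smallest split subspace containing $W^{t-1}$ and, according to the mark, either all $\nabla\varphi_i(v^t)$ or $\bar A^*v^t$. The sequence is *admissible* if $v^t\in W^{t-1}$ for all $t$. Let $\Delta$ be the infimum of $\operatorname{dist}(v^*,W^k)$ over admissible sequences.

The proof of the next lemma uses many copies of the problem and a random rotation. This device is known, see [5, 6] and, for independent rotations of the blocks, [13].

**LEMMA 1.** For either example, $e(m,g)\ge\Delta^2/|v^*|^2$.

**Proof.** Fix a unit vector $a\in\mathbb R^D$. Let $\varphi_i^D$ be the quadratic function on $\mathcal H\otimes\mathbb R^D$ with Hessian $\bar Q_i\otimes I$, linear term $\nabla\varphi_i(0)\otimes a$ and no constant term. Let $O$ act on the blocks $\mathcal X\otimes\mathbb R^D$ by independent Haar orthogonal matrices $O_b$. The game (10) built from the functions $\varphi_i^D\circ O^{-1}$ satisfies the same hypotheses and has the equilibrium $O(v^*\otimes a)$.

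Run a method on this game from $u^0=0$, with its random numbers fixed. We may assume that it uses all its operations.

We disclose $O$ gradually. At each stage it is known on a subspace

$$\mathcal K=W\otimes a+\mathcal H\otimes\Lambda,\qquad\Lambda\subset\mathbb R^D,$$

beginning with $W=W^0$ and $\Lambda=0$. Let $\mathcal K_b$ be the blocks of $\mathcal K$. We disclose only images and preimages of vectors determined by earlier disclosures. By invariance of Haar measure, the $O_b$ then remain conditionally independent and uniform among the orthogonal extensions of their restrictions to the $\mathcal K_b$.

Let $\bar u$ be the time average of the argument of operation $t$, so that at present $W=W^{t-1}$. Treat the blocks $\bar u_b$ in turn. If the component of $\bar u_b$ orthogonal to $O_b\mathcal K_b$ is non-zero, disclose its preimage $\xi$. The direction of $\xi$ is conditionally uniform in $\mathcal K_b^\perp$. Regard $\xi$ as a matrix with $\dim\mathcal X$ rows in $\mathbb R^D$. Add these rows to $\Lambda$ and disclose $O$ on the enlarged $\mathcal K$.

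When all blocks have been treated, $O^{-1}\bar u$ is known, and

$$O^{-1}\bar u\in v^t\otimes a+\mathcal H\otimes\Lambda\qquad\text{for some }v^t\in W^{t-1}.$$

Mark $v^t$ by the type of the operation, replace $W$ by $W^t$, and disclose $O$ on the new $\mathcal K$. The space $\mathcal H\otimes\Lambda$ is invariant under $\bar Q_i\otimes I$ and $\bar A^*\otimes I$. Hence the result of the operation is determined by the disclosed data, and the construction can continue. The sequence $v^t$ so obtained is admissible.

Treat the time average of the output $\hat u$ in the same way, obtaining $\hat v\in W^k$. Projection on $\mathcal H\otimes\Lambda^\perp$ gives

$$\|\hat u-u^*\|\ge|\hat v-v^*|\operatorname{dist}(a,\Lambda)\ge\Delta\operatorname{dist}(a,\Lambda). \tag{13}$$

It remains to show that $\operatorname{dist}(a,\Lambda)\to1$ in probability as $D\to\infty$. The number of enlargements of $\Lambda$ and its dimension are bounded independently of $D$. Before an enlargement put $\Lambda_1=\Lambda+\mathbb Ra$, so that $\mathcal K_b\subset\mathcal X\otimes\Lambda_1$.

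Up to a scalar factor, $\xi$ is a standard Gaussian vector in $\mathcal K_b^\perp$. The projections of its rows on $\Lambda_1$ have bounded second moments. Their projections on $\Lambda_1^\perp$ are independent standard Gaussian vectors, whose Gram matrix divided by $D$ tends to $I$. So the smallest angle between the row space of $\xi$ and $\Lambda_1$ tends to $\pi/2$ in probability.

Thus $\mathbb Ra$ and the successive additions to $\Lambda$ are boundedly many subspaces which become mutually orthogonal in the limit. This proves the claim, uniformly in the random numbers of the method. Square (13), take expectations and let $D\to\infty$. ∎

The next lemma shows that some player receives only the $N$-th part of the sweeps. For $0<d\le1$ put

$$\tau(d)=\Big(\frac{\beta^2d}{\beta^2d+\theta^2(1-d)}\Big)^{1/2}.$$

**LEMMA 2.** For every admissible sequence there are an index $i$ and a contraction $T$ of a Euclidean space, with $T^{k+1}=0$, such that

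$$|z_i-\Omega|\ge\|(I+\lambda T)^{-1}\|^{-1}\qquad\text{for all }v\in W^k. \tag{14}$$

The non-zero singular values of $T$ consist of at most $g$ ones and at most $m$ numbers $\tau(d_a)$, where $0<d_a\le1$ and $\sum_ad_a\le m/N$.

**Proof.** Let $\Pi_j$ be the orthogonal projection of $\mathcal X^N$ on its $j$-th summand, and let $y^s$ be the $y$-part of $v^s$. Let $V^t\subset\mathcal X^N$ be spanned by the vectors $y^s$ for the sweeps $s\le t$, and by the vectors $\Pi_1y^s,\dots,\Pi_Ny^s$ for the adjoint integrations $s\le t$. Put

$$Y_i^t=\mathbb R\Omega+G_iV^t,\qquad Z_i^t=\{\alpha y_i+G_iy:\ y\in V^t\}.$$

These spaces increase with $t$. We prove two assertions by induction on $t$.

(i) If $y\in V^t$, then $y_i\in Y_i^t$, and $y_i$ contains only words shorter than $t$.

(ii) If $v\in W^t$, then $v_{i,l}\in Y_i^t$ for all $l$, and $v_{i,l}\in Z_i^t$ for $l>t$.

Both hold for $t=0$. Assume them for $t-1$. Then $y_i^t\in Y_i^{t-1}$, and this space contains only words of length at most $t-1$. This gives (i). Since $S_j^*G_iy$ is a multiple of $y_j$ for $y\in V^t$, assertion (i) implies

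$$Z_i^t\subset Y_i^t,\qquad S_j^*Y_i^t\subset Y_j^t. \tag{15}$$

For (ii), suppose that operation $t$ is a sweep, and examine the gradient of (11) at $v^t$.

- The last term contributes an element of $W^0$.
- The first, second and fourth terms contribute to block $(j,l)$ only multiples of $v^t_{j,l-1}$, $v^t_{j,l}$ and $v^t_{j,l+1}$. These lie in $Y_j^{t-1}$, and in $Z_j^{t-1}$ if $l>t$.
- The third term contributes $\alpha y_i^t+G_iy^t\in Z_i^t$ to block $(i,M)$. It contributes $B_iz_i^t$ to block $(i,0)$ and $\theta S_j^*z_i^t$ to block $(j,0)$ for $j\ne i$. By (15) these lie in $Y_i^t$ and $Y_j^t$, respectively.

For an adjoint integration write $\bar A^*v^t=\sum_i\bar Q_iP_iv^t$. Each $P_iv^t$ lies in $W^{t-1}$ and has the $y$-part $\Pi_iy^t\in V^t$, so the same argument applies. This completes the induction.

Now take $t=k$ and omit the superscript. By (15), $S_i^*$ maps $Y_i$ into itself. Let $T_i$ be its restriction to $Y_i$. It is a contraction with $T_i^{k+1}=0$, $T_i\Omega=0$ and $T_iG_iy=\beta y_i$ for $y\in V$. Therefore

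$$\Omega-(\alpha y_i+G_iy)=(I+\lambda T_i)(\Omega-G_iy),\qquad y\in V.$$

Since $\Omega\perp G_iy$, we have $|\Omega-G_iy|\ge1$. Since $M>k$, assertion (ii) gives $z_i\in Z_i$ for $v\in W^k$. Thus (14) holds with $T=T_i$ for every $i$.

To find the singular values, let $D_i$ be the compression of $\Pi_i$ to $V$. Let $y$ run through an orthonormal eigenbasis of $D_i$, with eigenvalues $d$. The vectors $G_iy$ are mutually orthogonal, with squared norms $\beta^2d+\theta^2(1-d)$. Their images $\beta y_i$ under $T_i$ are mutually orthogonal, with squared norms $\beta^2d$. So the non-zero singular values of $T_i$ are the numbers $\tau(d)$ with $d>0$.

Finally, write $V$ as an orthogonal sum $V_1\oplus V_2$, where $V_1$ is spanned by the vectors coming from adjoint integrations. Then $\dim V_2\le m$. The space $V_1$ is invariant under each $\Pi_i$, and $D_i$ acts on it as a projection of rank at most $g$. The space $V_2$ is invariant under the symmetric operators $D_i$, whose sum is $I$. Hence some $D_i$ has trace at most $m/N$ on $V_2$. Take this $i$. ∎

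We estimate the inverse in (14) by the determinant argument behind Carleman's inequality [3], together with the three circles theorem.

**LEMMA 3.** Let $T$ be a contraction of a Euclidean space with $T^{k+1}=0$ and singular values $\tau_a$. For $1<\lambda\le R$,

$$\log\|(I+\lambda T)^{-1}\|\le\log(k+1)+\frac{\log\lambda}{\log R}\,\min\Big\{\frac12+\frac{R^2}2\sum_a\tau_a^2,\ \sum_a\log(1+R\tau_a)\Big\}. \tag{16}$$

**Proof.** The function $(I+\zeta T)^{-1}=\sum_{j\le k}(-\zeta T)^j$ is a polynomial in $\zeta\in\mathbb C$. Its norm is at most $k+1$ for $|\zeta|=1$.

Let $|\zeta|=R$, and let $s_1\ge\dots\ge s_n$ be the singular values of $I+\zeta T$. The determinant of this operator is $1$, so its inverse has norm $s_1\cdots s_{n-1}$. Since $\operatorname{tr}T=0$, we have $\sum s_a^2=n+R^2\sum\tau_a^2$. The inequality $\log s\le(s^2-1)/2$ now bounds $\log(s_1\cdots s_{n-1})$ by the first entry of the minimum. The inequalities $s_a\le1+R\tau_a$, with the $\tau_a$ in decreasing order, bound it by the second.

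Apply Hadamard's three circles theorem to $\langle(I+\zeta T)^{-1}v,w\rangle$ for unit vectors $v,w$. ∎

We can now combine the lemmas. Fix the parameters $\alpha,\beta,\theta,\mu,\nu,\omega$ of one of the examples. Suppose that $\ell(m,g)$ is a linear function such that, for all $m$ and $g$, the operators of Lemma 2 satisfy

$$\|(I+\lambda T)^{-1}\|\le2(k+1)\exp\ell(m,g). \tag{17}$$

By (12) and (14), for large $M$ we have $\Delta\ge\exp(-\ell(m,g))/(4(k+1))$. Lemma 1 gives

$$e(m,g)\ge\frac{\exp(-2\ell(m,g))}{16(m+g+1)^2\alpha^2N}.$$

Apply this with $(rm,rg)$ in place of $(m,g)$, use (5), take the $r$-th root and let $r\to\infty$. The denominator disappears, and (17) implies

$$e(m,g)\ge\exp(-2\ell(m,g)). \tag{18}$$

Restarting is used in a similar way in [6], to pass from high to low accuracy.

**THEOREM 2.** Let $N\ge2$, $\kappa\ge4$ and $0\le\gamma<\infty$. Then

$$e(m,g)\ge\exp(-C\Phi). \tag{19}$$

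This remains true if only games of the form (10) satisfying (H1) with $\mu=1$ are admitted.

**Proof.** If $N\gamma^2\ge\kappa^2$, use Example 1 with $\mu=1$, $\theta=\gamma$, $\alpha=\beta+2$ and $\beta\in[1/2,\kappa/8]$. If $N\gamma^2<\kappa^2$ and $\kappa\ge100$, use Example 2, where $\beta\in[1/2,\kappa/25]$. In both cases

$$N\theta^2\ge\sigma^2/50,\qquad\lambda\le25,\qquad\log\lambda\le12/\beta.$$

Since $\tau(d)^2\le d\max\{1,\beta^2/\theta^2\}$, Lemma 2 gives

$$\sum_a\tau_a^2\le h+50\beta^2m/\sigma^2.$$

The first estimate in (16), with $R=25$, yields (17) with

$$\ell(m,g)=C\Big(\frac h\beta+\frac{\beta m}{\sigma^2}\Big).$$

So (18) holds for every $\beta$ in the permitted interval.

Choose the point of this interval nearest to $\beta_0=\sigma\sqrt{h/m}$. If $\beta_0$ lies in the interval, both terms in parentheses equal $\sqrt{mh}/\sigma$. If it lies to the right, both are at most $25h/\kappa$. If it lies to the left, both are at most $m/\sigma^2$. This proves (19) in these cases.

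There remains the case $N\gamma^2<\kappa^2$, $\kappa<100$, in which $\sigma^2<2\cdot10^4$. Use Example 1 with $\mu=1$, $\theta=0$, $\beta=1/2$ and $\alpha=5/2$. Lemma 2 gives $\sum\tau_a^2\le m+g\le2m$, so (17) holds with $\ell=Cm/\sigma^2$.

Only games (10) with $\mu=1$ have been used, and (5) holds for this subclass too. ∎

For $g=0$ we have $\Phi=m\big(1/(\kappa N)+1/\sigma^2+1/(\sigma\sqrt N)\big)$. Thus (9) and (19) prove (3). For large $\gamma$ the constant can be found almost exactly.

**THEOREM 3.** Let $N\ge2$, $\kappa>1$ and $\chi>0$. There is a finite $\gamma_0=\gamma_0(N,\kappa,\chi)$ such that $e(m,g)\ge\rho^{2(1+\chi)h}$ for all $\gamma\ge\gamma_0$ and all $m,g$. For $\gamma=\infty$,

$$\rho^{2h}\le e(m,g)\le4\rho^{2\lfloor Nh/(N+1)\rfloor}. \tag{20}$$

**Proof.** Use Example 1 with a small $\mu>0$, $\alpha=(\kappa+1)/2$ and $\beta=(\kappa-1)/2-\mu$. Then $\lambda\to1/\rho$ as $\mu\to0$.

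Take $R\ge\lambda$ and $0<s<1$, and put $\theta=R\beta s^{-3/2}$. If $d\le1-s$, then $R\tau(d)\le s$. At most $m/(N(1-s))$ of the numbers $d_a$ in Lemma 2 exceed $1-s$. Since $m\le Nh$,

$$\sum_a\log(1+R\tau_a)\le h\Big(\frac{\log(1+R)}{1-s}+sN\Big).$$

By the second estimate in (16), inequality (17) holds with

$$\ell(m,g)=h\,\frac{\log\lambda}{\log R}\Big(\frac{\log(1+R)}{1-s}+sN\Big).$$

Choose $\mu$ and $s$ small and $R$ large, depending only on $N,\kappa,\chi$, so that $\ell\le(1+\chi)h\log(1/\rho)$. Then (18) proves the first assertion with $\gamma_0=\theta$. For $\gamma=\infty$ let $\chi\to0$ and use (8). ∎

The lower bounds are unchanged if the error is measured by the functional $J$ of [16]. Indeed, by (H2) the corresponding quantity $e_J$ is at least $\kappa^{-2}e$. It also satisfies (5), which removes the factor $\kappa^{-2}$ as in the proof of (18).

## 5. Conclusion

Under (H1) and (H2) the adjoint equations of [16] can be dispensed with, but at a price which no choice of steps, memory or randomization avoids. Let $\kappa\ge4$ and $\varepsilon\le1/2$. With these equations, $\Theta(\kappa\log(1/\varepsilon))$ operations are necessary and sufficient for every $N$. Without them the number is multiplied by a factor of order $N$ as soon as $\gamma\ge\kappa$. Even for $\gamma=0$ it is multiplied by a factor of order $\min\{\kappa,\sqrt N\}$. For unrestricted $\gamma$, (20) places the least number of sweeps between

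$$N\,\frac{\log(1/\varepsilon)}{\log(1/\rho)}\qquad\text{and}\qquad(N+1)\Big\lceil\frac{\log(2/\varepsilon)}{\log(1/\rho)}\Big\rceil.$$

So in this case differencing the co-states for one player at a time, combined with the Chebyshev iteration, is nearly the best possible use of sweeps.

These results concern guarantees which are independent of the state dimension $n$. Our examples have very large dimension, growing with the number of operations. Some growth is unavoidable, since $n+1$ sweeps determine the game when $f$ and the $L_i$ are known. We have not found the smallest dimension in which the bounds hold, nor closed the gap between $N$ and $N+1$.
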